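\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\ms}{\mathcal{S}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\WARL}{\mathrm{WARL}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Optimality Proof for the Mixture CuSum in Anonymous Heterogeneous Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest change detection is considered for a heterogeneous sensor network whose samples reach the fusion center in an unknown, time-varying order. Sun, Zou, Zhang and Li proved that a mixture CuSum algorithm is exactly optimal for this problem under Lorden's criterion. Their proof is a reduction to the theorem of Moustakides, which rests on optimal stopping theory. A short direct proof is given here that uses neither that theorem nor that theory. The delay of any stopping time is bounded below in terms of the time-averaged distribution of the CuSum statistic before a false alarm. A one-step counting identity then shows that the threshold rule makes this distribution stochastically smallest. The sensor distributions are arbitrary, and randomization at the threshold extends the result to every false alarm level.
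\end{abstract}

\section{Introduction}
\IEEEPARstart{Q}{uickest} change detection (QCD) asks for an alarm that sounds soon after the distribution of a data stream changes, and rarely before. In an anonymous heterogeneous network, the stream is produced by $n$ sensors of $K$ types. The fusion center sees all $n$ samples at each time, but is not told which type produced which sample. The hidden assignment may differ from one time to the next, and performance is measured against the worst sequence of assignments.

The main theorem of Sun, Zou, Zhang and Li \cite[Thm.~1]{sun} solves this problem exactly: it is optimal to run Page's CuSum \cite{page} on the ratio of the likelihoods summed over all assignments. In this paper, we prove that theorem from first principles.

\subsection{Related Works}
For independent and identically distributed (i.i.d.) samples, Lorden \cite{lorden} introduced the worst-case delay and showed that the CuSum is asymptotically optimal. Moustakides \cite{moustakides} proved exact optimality in two steps. He bounded the delay below by a ratio of two expected sums. He then optimized these sums by solving a constrained optimal stopping problem with a Lagrange multiplier, which is the difficult step. Ritov \cite{ritov} gave a second proof, by showing that the CuSum is the Bayes rule for a suitable data-dependent change point.

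For anonymous networks, Chen and Wang \cite{chen} introduced the mixture likelihood ratio test and proved its optimality in the non-sequential setting. The sequential proof in \cite{sun} compares Lorden's delay in three models, in which the assignments are fixed, random before the change only, and random throughout. This takes two appendices on essential suprema, after which \cite{moustakides} is applied to the third model. Rovatsos, Moustakides and Veeravalli \cite{rovatsos} obtained a similar result for a moving anomaly by adapting the analysis of \cite{moustakides} to a worst-case trajectory. Table~\ref{table} compares the existing proof with ours.

\begin{table}[!htbp]
\centering
\caption{Comparison of the proofs}\label{table}
\begin{tabular}{|l|l|l|}
\hline
Step & Proof in \cite{sun}, including \cite{moustakides} & This paper\\
\hline
Unknown assignments & Essential suprema compared across three models & One linear inequality is averaged\\
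\hline
Lower bound on the delay & Weighted sum over change points & The same weighted sum\\
\hline
Minimizing the bound & Optimal stopping theory and a Lagrange multiplier & One counting identity is iterated\\
\hline
\end{tabular}
\end{table}

\subsection{Main Contributions}
Our proof has two lemmas. Lemma~\ref{lem:delay} is the lower bound of Moustakides, proved directly in the anonymous model. Its weights come from \cite{moustakides}. Averaging over assignments and using symmetry are ideas found in \cite{sun,rovatsos}, and the truncation in our last step also appears in \cite{rovatsos}. Since we average only after taking expectations, no essential suprema have to be compared.

The main contribution is the proof of Lemma~\ref{lem:compare}. Its conclusion is essentially the solution of the optimal stopping problem in \cite{moustakides}. We obtain it by counting the visits of the statistic below each level, with no value function, multiplier or auxiliary Bayesian problem. The random walk that appears in this count is the one from the classical duality between reflection and absorption \cite{lindley,siegmund}. We are not aware of an earlier proof of CuSum optimality along these lines. No cited result is used in the proofs below.

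\subsection{Paper Organization}
Section~\ref{sec:model} describes the model. Section~\ref{sec:proof} states the theorem and contains its entire proof. Section~\ref{sec:random} treats false alarm levels that no threshold attains, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:model}
There are $n_k$ sensors in group $k$, with $n_1+\cdots+n_K=n$. A sensor in group $k$ has distribution $p_{0,k}$ before the change and $p_{1,k}$ after it. These are arbitrary distributions on a common measurable space, and we identify them with their densities with respect to a common dominating measure. Let $\ms$ be the set of labelings $\sigma:\{1,\dots,n\}\to\{1,\dots,K\}$ that take each value $k$ exactly $n_k$ times. For $\theta\in\{0,1\}$, put
\[
\mP_{\theta,\sigma}(x^n)=\prod_{i=1}^n p_{\theta,\sigma(i)}(x_i),
\qquad
\widetilde\mP_\theta=\frac1{|\ms|}\sum_{\sigma\in\ms}\mP_{\theta,\sigma}.
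\]

\subsection{Quickest Change Detection}
Fix a change point $\nu\in\{1,2,\dots,\infty\}$ and a sequence of labelings $\Omega=(\sigma_1,\sigma_2,\dots)$. Under $\mP^\nu_\Omega$, the vectors $X^n[1],X^n[2],\dots$ are independent, and $X^n[t]$ has law $\mP_{0,\sigma_t}$ for $t<\nu$ and $\mP_{1,\sigma_t}$ for $t\ge\nu$. Let $\mF_t$ be generated by the first $t$ vectors, with $\mF_0$ trivial. For a stopping time $\tau$ with values in $\{1,2,\dots,\infty\}$, the worst-case average detection delay and run length are, as in \cite{sun},
\[
\WADD(\tau)=\sup_{1\le\nu<\infty}\sup_\Omega\,\esssup\,\mE^\nu_\Omega\big[(\tau-\nu)^+\mid\mF_{\nu-1}\big],
\qquad
\WARL(\tau)=\inf_\Omega\mE^\infty_\Omega[\tau].
\]
Given $\gamma\in[1,\infty)$, the problem is
\begin{equation}\label{eq:problem}
\inf_{\tau:\,\WARL(\tau)\ge\gamma}\WADD(\tau).
\end{equation}

\subsection{Notations}
\begin{itemize}
\item $\widetilde\mP^\nu$ is the law of the samples when the labelings are drawn independently and uniformly from $\ms$. The vectors are then independent, with law $\widetilde\mP_0$ before $\nu$ and $\widetilde\mP_1$ from $\nu$ on. If $\rho$ is the law of this random $\Omega$, then for every $Z\ge0$,
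\begin{equation}\label{eq:average}
\widetilde\mE^\nu[Z]=\int\mE^\nu_\Omega[Z]\,\rho(\mathrm d\Omega).
\end{equation}
\item Plain $\mP$ and $\mE$ stand for $\widetilde\mP^\infty$ and $\widetilde\mE^\infty$.
\item $\mE[Z;B]$ means $\mE[Z\ind_B]$. We set $0\cdot\infty=0$ and $x/0=\infty$.
\end{itemize}

\section{Mixture CuSum Algorithm and a Simple Optimality Proof}\label{sec:proof}

\subsection{Mixture CuSum Algorithm}
Let $\ell(x^n)=\widetilde\mP_1(x^n)/\widetilde\mP_0(x^n)$ be the mixture likelihood ratio, and let $L_t=\ell(X^n[t])$. Under $\mP$, the $L_t$ are i.i.d.\ and finite. After the change they may be infinite. We use the CuSum statistic in multiplicative form:
\begin{equation}\label{eq:recursion}
V_0=0,\qquad V_t=\max_{1\le j\le t}L_j\cdots L_t=\max(V_{t-1},1)\,L_t.
\end{equation}
For a threshold $b\in\mathbb R$ and $A=e^b$, the mixture CuSum algorithm of \cite{sun} is
\[
\tau^*=\tau^*(b)=\inf\{t\ge1:V_t\ge A\}.
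\]

\begin{theorem}\label{thm:main}
Let $b\in\mathbb R$ satisfy $\WARL(\tau^*(b))=\gamma$. Then $\tau^*(b)$ solves \eqref{eq:problem}. That is, $\WADD(\tau)\ge\WADD(\tau^*(b))$ for every stopping time $\tau$ with $\WARL(\tau)\ge\gamma$.
\end{theorem}

Let $\tau^*_\nu\ge\nu$ be the alarm time of the same algorithm started afresh at time $\nu$, so that it uses only $L_\nu,L_{\nu+1},\dots$. We need three properties.
\begin{itemize}
\item[(P1)] \emph{Threshold.} We have $V_t\le A$ for $t<\tau^*$, and $V_{\tau^*}\ge A$ if $\tau^*<\infty$.
\item[(P2)] \emph{Restart.} We have $\tau^*\le\tau^*_\nu$, with equality on $\{\tau^*\ge\nu,\ V_{\nu-1}\le1\}$. Indeed, by \eqref{eq:recursion}, the restarted statistic is at most $V_t$ for all $t\ge\nu$, and equals $V_t$ if $V_{\nu-1}\le1$.
\item[(P3)] \emph{Symmetry.} The law of $\ell$ under $\mP_{\theta,\sigma}$ does not depend on $\sigma$. Indeed, any two labelings differ by a permutation of the coordinates, and such a permutation leaves $\ell$ unchanged.
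\end{itemize}

For a stopping time with $\mE[\tau]<\infty$, define
\[
F_\tau(x)=\frac1{\mE[\tau]}\,\mE\bigg[\sum_{t=0}^{\tau-1}\ind\{V_t<x\}\bigg],\qquad 0<x\le\infty.
\]
This is the share of the time before a false alarm that the statistic spends below $x$. Since $V_0=0$, we have $1/\mE[\tau]\le F_\tau\le1$. We first bound the delay by a decreasing functional of $F_\tau$, and then show that $\tau^*$ maximizes $F_\tau$ at every $x$.

\subsection{A Lower Bound on the Delay}
\begin{lemma}\label{lem:delay}
If $\mE[\tau]<\infty$, then
\begin{equation}\label{eq:ratio}
\WADD(\tau)\ge\frac{\int_0^\infty(1-F_\tau(x))\,\mathrm dx}{\int_0^1F_\tau(x)\,\mathrm dx},
\end{equation}
and equality holds when $\tau=\tau^*$.
\end{lemma}

\begin{proof}
Let $w_\nu=(1-V_{\nu-1})^+$. Then \eqref{eq:recursion} reads $V_t=(V_{t-1}+w_t)L_t$, so
\begin{equation}\label{eq:expand}
V_t=\sum_{\nu=1}^t w_\nu L_\nu\cdots L_t.
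\end{equation}
Since $w_\nu\ind\{\tau\ge\nu\}$ is $\mF_{\nu-1}$-measurable, the definition of the WADD gives, for all $\nu$ and $\Omega$,
\begin{equation}\label{eq:linear}
\WADD(\tau)\,\mE^\infty_\Omega[w_\nu;\tau\ge\nu]\ge\mE^\nu_\Omega\big[w_\nu(\tau-\nu)^+\big].
\end{equation}
For $\tau^*$ this is an equality. To see this, note that under $\mP^\nu_\Omega$ the variable $\tau^*_\nu-\nu$ is independent of $\mF_{\nu-1}$. By (P3), its mean $d\in[0,\infty]$ depends on neither $\nu$ nor $\Omega$. By (P2), the conditional delay $\mE^\nu_\Omega[(\tau^*-\nu)^+\mid\mF_{\nu-1}]$ is at most $d$, and it equals $d$ on $\{\tau^*\ge\nu,\ w_\nu>0\}$. This event is certain for $\nu=1$, so $d=\WADD(\tau^*)$, and the equality follows.

Now average \eqref{eq:linear} over $\Omega$ using \eqref{eq:average}, and change measure:
\begin{equation}\label{eq:measure}
\WADD(\tau)\,\mE[w_\nu;\tau\ge\nu]
\ge\sum_{t\ge\nu}\widetilde\mE^\nu[w_\nu;\tau>t]
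\ge\sum_{t\ge\nu}\mE[w_\nu L_\nu\cdots L_t;\tau>t].
\end{equation}
The second inequality discards only those paths on which one of $L_\nu,\dots,L_t$ is infinite. By (P1) there are no such paths in $\{\tau^*>t\}$, so both steps are equalities for $\tau^*$.

Summing \eqref{eq:measure} over $\nu\ge1$ and using \eqref{eq:expand}, we get
\[
\WADD(\tau)\,\mE\bigg[\sum_{t=0}^{\tau-1}(1-V_t)^+\bigg]\ge\mE\bigg[\sum_{t=0}^{\tau-1}V_t\bigg],
\]
with equality for $\tau^*$. This is \eqref{eq:ratio}, because $(1-v)^+=\int_0^1\ind\{v<x\}\,\mathrm dx$ and $v=\int_0^\infty\ind\{v\ge x\}\,\mathrm dx$. All interchanges of sums and integrals involve nonnegative terms.
\end{proof}

\subsection{Comparison with the Threshold Rule}
\begin{lemma}\label{lem:compare}
If $\mE[\tau^*]\le\mE[\tau]<\infty$, then $F_\tau(x)\le F_{\tau^*}(x)$ for all $x>0$.
\end{lemma}

\begin{proof}
Let $G=F_\tau-F_{\tau^*}$. On $(A,\infty]$ we have $F_{\tau^*}=1$ by (P1), so $G\le0$ there.

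Let $0<x\le A$. Since $V_0<x$, shifting the time index gives
\[
\sum_{t=0}^{\tau-1}\ind\{V_t<x\}=\ind\{V_\tau\ge x\}+\sum_{t=0}^{\tau-1}\ind\{V_{t+1}<x\}.
\]
By \eqref{eq:recursion}, $V_{t+1}<x$ holds exactly when $V_t<x/L_{t+1}$ and $1<x/L_{t+1}$. Under $\mP$, the variable $L_{t+1}$ is independent of $(V_t,\ind\{\tau>t\})$ and has the law of $L_1$. Taking expectations and dividing by $\mE[\tau]$, we obtain
\begin{equation}\label{eq:balance}
F_\tau(x)=\frac{\mP(V_\tau\ge x)}{\mE[\tau]}+\mE\big[F_\tau(x/L_1);\ x/L_1>1\big].
\end{equation}
The first term on the right is at most $1/\mE[\tau^*]$, and by (P1) it equals $1/\mE[\tau^*]$ when $\tau=\tau^*$. Subtract \eqref{eq:balance} for $\tau^*$ from \eqref{eq:balance} for $\tau$, and use $G\le0$ on $(A,\infty]$:
\[
G(x)\le\mE\big[G(x/L_1);\ 1<x/L_1\le A\big],\qquad 0<x\le A.
\]
Put $Y_j=x/(L_1\cdots L_j)$. Applying this inequality $m+1$ times, and then $G\le1$, gives
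\[
G(x)\le\mP\big(Y_1,\dots,Y_{m+1}\in(1,A]\big).
\]
On this event, $L_i\cdots L_j=Y_{i-1}/Y_j<A$ whenever $2\le i\le j\le m+1$. So the algorithm started at time $2$ has not stopped by time $m+1$. Hence
\[
G(x)\le\mP(\tau^*_2>m+1)=\mP(\tau^*>m),
\]
which tends to $0$ as $m\to\infty$ because $\mE[\tau^*]<\infty$.
\end{proof}

\subsection{Exact Optimality}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (P3), $\mE^\infty_\Omega[\tau^*]$ does not depend on $\Omega$, so \eqref{eq:average} gives $\mE[\tau^*]=\WARL(\tau^*)=\gamma$. If $\WARL(\tau)\ge\gamma$, then \eqref{eq:average} gives $\mE[\tau]\ge\gamma$. If $\mE[\tau]=\infty$, replace $\tau$ by $\min(\tau,N)$, with $N$ large enough that the mean is still at least $\gamma$. This does not increase the WADD. Thus we may assume $\mE[\tau^*]\le\mE[\tau]<\infty$, and Lemmas~\ref{lem:delay} and~\ref{lem:compare} yield
\[
\WADD(\tau)\ge\frac{\int_0^\infty(1-F_\tau)}{\int_0^1F_\tau}
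\ge\frac{\int_0^\infty(1-F_{\tau^*})}{\int_0^1F_{\tau^*}}=\WADD(\tau^*).\qedhere
\]
\end{proof}

\section{Arbitrary False Alarm Levels}\label{sec:random}
Theorem~\ref{thm:main} takes the threshold to meet the false alarm constraint with equality. This is the usual meaning of exact optimality, and it is implicit in \cite{sun}. The condition cannot simply be dropped.

For example, let $n=K=1$, with $p_{0,1}=(\frac14,\frac14,\frac12)$ and $p_{1,1}=(\frac18,\frac18,\frac34)$ on $\{1,2,3\}$, and let $\gamma=\frac43$. If $A\le\frac12$, then $\tau^*=1$ violates the constraint. If $A>\frac12$, then $\tau^*$ cannot stop before the first symbol $3$, so $\WADD(\tau^*)\ge\frac13$. But stopping at the first symbol other than $1$ has $\WARL=\frac43$ and $\WADD=\frac17$.

The standard remedy is to randomize at the threshold, and our proof covers it. Append to $X^n[t]$ a variable $U_t$, where the $U_t$ are i.i.d.\ uniform on $(0,1)$ and independent of the samples. Include $U_1,\dots,U_t$ in $\mF_t$, also in the definition of the WADD. This changes neither the likelihood ratios nor the performance of rules that ignore the $U_t$. For $A\ge0$ and $\beta\in[0,1]$, define
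\[
\tau_{A,\beta}=\inf\{t\ge1:\ V_t>A,\ \text{or}\ V_t=A\text{ and }U_t\le\beta\}.
\]

\begin{theorem}\label{thm:random}
For every $\gamma\in[1,\infty)$, there are $A\in[0,\infty)$ and $\beta\in[0,1]$ with $\WARL(\tau_{A,\beta})=\gamma$. Any such rule solves \eqref{eq:problem} among all stopping times of the enlarged filtration.
\end{theorem}

\begin{proof}
Let the restarted rules use the same variables $U_t$. Then (P1)--(P3) hold for $\tau_{A,\beta}$, so Section~\ref{sec:proof} applies word for word with $\tau^*=\tau_{A,\beta}$. In particular, $\WARL(\tau_{A,\beta})=\mE[\tau_{A,\beta}]$. Appendix~\ref{app} shows that this mean takes every value in $[1,\infty)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We proved the exact optimality of the mixture CuSum for arbitrary sensor distributions. Anonymity enters only through the averaging identity \eqref{eq:average} and the symmetry (P3). The optimization over stopping times reduces to the one-step relation \eqref{eq:balance}. With $n=K=1$, the argument is also an elementary proof of the theorem of Moustakides.

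\appendices
\section{Choice of the Threshold in Theorem~\ref{thm:random}}\label{app}
We first show that if rules $T_j$ and $T$ of the form $\tau_{a,\beta}$ satisfy $T_j\to T$ almost surely under $\mP$, then $\mE[T_j]\to\mE[T]$ in $[1,\infty]$. If $\mE[T]=\infty$, this is Fatou's lemma. Otherwise, choose $k$ with $\mP(T>k)<\frac12$. Then $\mP(T_j>k)<\frac12$ for all large $j$. Applying (P2) at times $1,k+1,2k+1,\dots$ and using the independence of disjoint blocks gives $\mP(T_j>rk)\le2^{-r}$ for these $j$ and all integers $r\ge0$. Dominated convergence in $\mE[T_j]=\sum_{t\ge0}\mP(T_j>t)$ proves the claim.

Write $M(a,\beta)=\mE[\tau_{a,\beta}]$. The function $M(\cdot,1)$ is nondecreasing, with $M(0,1)=1$. It tends to infinity, since every $V_t$ is almost surely finite. Hence
\[
A=\sup\{a\ge0:M(a,1)\le\gamma\}
\]
is finite. We have $\tau_{a,1}\to\tau_{A,0}$ as $a\downarrow A$ and, if $A>0$, $\tau_{a,1}\to\tau_{A,1}$ as $a\uparrow A$. Therefore
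\[
M(A,1)\le\gamma\le M(A,0).
\]
Finally, if $\beta_j\to\beta$, then $\tau_{A,\beta_j}\to\tau_{A,\beta}$ on the almost sure event that no $U_t$ equals $\beta$. So $M(A,\cdot):[0,1]\to[1,\infty]$ is continuous, and it takes the value $\gamma$.

\begin{thebibliography}{9}

\bibitem{sun}
Z.~Sun, S.~Zou, R.~Zhang, and Q.~Li, ``Quickest change detection in anonymous heterogeneous sensor networks,'' arXiv:2202.13023, 2022.

\bibitem{page}
E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, pp.~100--115, 1954.

\bibitem{lorden}
G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, no.~6, pp.~1897--1908, 1971.

\bibitem{moustakides}
G.~V. Moustakides, ``Optimal stopping times for detecting changes in distributions,'' \emph{Ann. Statist.}, vol.~14, no.~4, pp.~1379--1387, 1986.

\bibitem{ritov}
Y.~Ritov, ``Decision theoretic optimality of the CUSUM procedure,'' \emph{Ann. Statist.}, vol.~18, no.~3, pp.~1464--1469, 1990.

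\bibitem{chen}
W.-N. Chen and I-H. Wang, ``Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity,'' arXiv:1805.03554, 2018.

\bibitem{rovatsos}
G.~Rovatsos, G.~V. Moustakides, and V.~V. Veeravalli, ``Quickest detection of moving anomalies in sensor networks,'' arXiv:2007.14475, 2020.

\bibitem{lindley}
D.~V. Lindley, ``The theory of queues with a single server,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~48, no.~2, pp.~277--289, 1952.

\bibitem{siegmund}
D.~Siegmund, ``The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes,'' \emph{Ann. Probab.}, vol.~4, no.~6, pp.~914--924, 1976.

\end{thebibliography}

\end{document}
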